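# Randomly Initialized EM Can Fail with Probability Tending to One in Two-Regime Markov-Switching VAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the EM algorithm in high-dimensional Markov-switching vector autoregressions (VARs) require a starting value near the truth, while implementations often start from random coefficient matrices. We study where such a start leads when there are two regimes, the coefficient matrices consist of many identical blocks, and data are abundant. The second E-step has an explicit limit, in which time points are sorted by a function of the regime history. For independent, equally likely regimes and generic weak dynamics, the algorithm is then trapped forever with probability tending to one. It reports two regimes with the same coefficients and different noise variances, although the true regimes have different coefficients and the same variance. For every positive transition matrix, there is a stationary model with failure probability arbitrarily close to one. We also show that the likelihood of a correctly specified two-regime model in dimension $d$ can have $\exp(d^c)$ local maxima.

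**Keywords:** High-Dimensional Time Series; Random Initialization; Spurious Local Maxima.

## 1 Introduction

Markov-switching VARs describe time series whose dynamics are selected by a hidden Markov chain (Hamilton, 1989). A central question in applications is whether the regimes differ in their coefficients or only in their noise levels (see, for example, Sims and Zha, 2006). The answer is read from a fitted model, and the fit is commonly computed with the EM algorithm.

Li, Safikhani and Shojaie (2022) developed a regularized EM algorithm for these models in high dimensions and proved its consistency from a start near the true parameter. Their analysis belongs to a line of local results that includes Balakrishnan et al. (2017) and, for hidden Markov models, Yang et al. (2017). In their experiments, the initial coefficients are independent Gaussian variables and the best of five runs is kept. They recommend random restarts when no preliminary estimate is available. We ask what this initialization does as the dimension grows.

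Results for independent data give reason for optimism. EM converges globally for balanced symmetric mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017) and of two linear regressions (Kwon et al., 2019). Fixing unequal weights can create a spurious maximum, which is removed by estimating them (Xu et al., 2018). Two-component likelihoods can have many critical points for specially chosen data (Améndola et al., 2016), but those data are not samples from the model. The closest negative result is due to Jin et al. (2016). They find bad local maxima for mixtures of $K\ge3$ Gaussians and show that a random start fails with probability at least $1-e^{-cK}$, a bound that approaches one only as $K$ grows.

In this work, we show that two regimes suffice in a Markov-switching VAR. The model is correctly specified, the regimes are well separated, and all parameters are estimated. The results concern the finite-sample algorithm, with or without a penalty. We are not aware of an earlier proof that randomly initialized EM fails with probability tending to one in a correctly specified two-state model.

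The mechanism comes from the autoregression. A random $d\times d$ matrix with entries of constant size has norm of order $\sqrt d$. The first E-step is therefore driven by the predictor $Y_{t-1}$ and nearly ignores the response $Y_t$. The covariance of $Y_{t-1}$ records the *past* regimes, so the first split of the data has a bias of order $d^{-1/2}$ toward a function of the past. The next E-step multiplies this bias by $d$, and the resulting classification can reproduce itself.

Section 2 describes the model and the algorithm, Section 3 states the results, and Section 4 discusses their scope. Appendix A outlines the proofs, and Appendices B to F give the details.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The indicator function is $I\{\cdot\}$, and $\mathbb E_TF_t=T^{-1}\sum_{t=1}^TF_t$. Positive constants $c,C$ do not depend on $d$ or $T$ and may change between occurrences.

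## 2 EM Algorithm for Two-Regime VAR Models

### 2.1 The model

Let $\{Z_t\}$ be a stationary Markov chain on $\{1,2\}$ whose transition matrix $P_Z$ has positive entries. We observe $Y_0,\dots,Y_T\in\mathbb R^d$ from the stationary process

$$Y_t=B^*_{Z_t}X_t+\epsilon_t,\qquad X_t=Y_{t-1},\qquad B_j^*=\mathrm{Id}_m\otimes A_j,\qquad d=mk. \tag{1}$$

Here $A_1\ne A_2$ are $k\times k$ matrices, and the $\epsilon_t$ are i.i.d. $N(0,\mathrm{Id}_d)$, independent of $Z=\{Z_t\}$. The first simulation design of Li et al. (2022) has this block form. The algorithm is not told the block structure or that the two noise variances agree.

**Assumption 1 (Stability).** There are $C_0$ and $\varrho\in(0,1)$ such that $\|A_{j_1}\cdots A_{j_n}\|\le C_0\varrho^n$ for all $n$ and all $j_1,\dots,j_n$.

The norm condition of Li et al. (2022) is the case $C_0=1$. Given $Z$, the process is Gaussian and $X_t\sim N(0,\mathrm{Id}_m\otimes S_t)$, where

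$$S_t=\mathrm{Id}_k+A_{Z_{t-1}}S_{t-1}A_{Z_{t-1}}^\top,\qquad \mathrm{Id}_k\preceq S_t\preceq C\,\mathrm{Id}_k .$$

Thus $S_t$ is a function of $Z_{t-1},Z_{t-2},\dots$.

### 2.2 The algorithm and its initialization

The parameter $\theta$ consists of two unrestricted matrices $B_j\in\mathbb R^{d\times d}$, two variances $\sigma_j^2$, and transition probabilities $p_{ij}$. The log-ratio of the emission densities at time $t$ is

$$\ell_t(\theta)=\frac d2\log\frac{\sigma_2^2}{\sigma_1^2}+\frac{\|Y_t-B_2X_t\|^2}{2\sigma_2^2}-\frac{\|Y_t-B_1X_t\|^2}{2\sigma_1^2}. \tag{2}$$

The **E-step** computes $w_{ij,t}=P_\theta(Z_{t-1}=i,Z_t=j\mid Y_{a_t},\dots,Y_{b_t})$ and $w_{j,t}=w_{1j,t}+w_{2j,t}$. The windows satisfy $0\le a_t\le\max(t-2,0)$ and $t\le b_t\le T$, and $Z_{a_t}$ is given a prescribed initial law. This covers exact smoothing, filtering, and the windowed approximation of Li et al. (2022). Conditioning on all the other regimes in the window gives the following property.

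**(E)** If all $p_{ij}\ge p_0$, then for $t\ge2$ and $r\in\{t-1,t\}$, the log-odds of $Z_r=1$ under the $t$-th posterior are within $2\log(1/p_0)$ of $\ell_r(\theta)$. If all $p_{ij}=1/2$, these two regimes are independent under that posterior, with log-odds exactly $\ell_r(\theta)$.

The **M-step** is the one implemented by Li et al. (2022):

$$B_j\in\arg\min_B\ \mathbb E_Tw_{j,t}\|Y_t-BX_t\|^2+\lambda\|B\|_1,$$

$$\sigma_j^2=\frac{\mathbb E_Tw_{j,t}\|Y_t-B_jX_t\|^2}{d\,\mathbb E_Tw_{j,t}},\qquad p_{ij}=\frac{\mathbb E_Tw_{ij,t}}{\mathbb E_T(w_{i1,t}+w_{i2,t})}.$$

Iteration $q$ maps $\theta^{(q-1)}$ to weights $w^{(q)}$ and then to $\theta^{(q)}$. The penalty may depend on $q$, $j$ and the data, subject to $0\le\lambda\le\bar\lambda$ for a deterministic $\bar\lambda$.

The **random initialization** is

$$B_j^{(0)}=\tau\Gamma_j,\qquad \sigma_j^{(0)}=1,\qquad p_{ij}^{(0)}=1/2, \tag{3}$$

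where $\Gamma_1,\Gamma_2$ have i.i.d. standard normal entries, independent of $(Y,Z)$, and $\tau>0$ is fixed. Li et al. (2022) use $\tau=0.5$.

**Assumption 2 (Asymptotic regime).** The quantities $k,A_1,A_2,P_Z$ are fixed, while $m\to\infty$, $T/d^2\to\infty$ and $\bar\lambda=o(d^{-1/2})$.

Model (1) has of order $d$ nonzero coefficients, so the rate of Li et al. (2022) also needs $T/d^2\to\infty$ to vanish. The penalty condition allows $\lambda=0$ and the usual order $\sqrt{\log d/T}$.

## 3 Theoretical Results

### 3.1 Stable labelings

A *labeling* with memory $n$ is a process $f_t=f(Z_t,\dots,Z_{t-n})\in\{1,2\}$ with $\pi_f=\min_{i,j}P(f_{t-1}=i,f_t=j)>0$. Treating its values as the regimes gives fitted blocks, residual levels and variances

$$A_j^f=E[I\{f_t=j\}A_{Z_t}S_t]\,\big(E[I\{f_t=j\}S_t]\big)^{-1},$$

$$v_{j,t}=1+\tfrac1k\operatorname{tr}\big\{(A_{Z_t}-A_j^f)S_t(A_{Z_t}-A_j^f)^\top\big\},\qquad s_j=E[v_{j,t}\mid f_t=j].$$

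The cost of assigning time $t$ to class $j$ is $c_{j,t}=\log s_j+v_{j,t}/s_j$. We call $f$ *stable with margin* $\mu\in(0,1]$ if $c_{3-f_t,t}-c_{f_t,t}\ge\mu$ for every regime history.

Stable labelings are strict fixed points of a population form of classification EM (Celeux and Govaert, 1992). That EM weights become nearly binary in high dimensions is familiar from Gaussian mixtures (Dasgupta and Schulman, 2007). We measure the distance of weights from $f$ by

$$\operatorname{err}_f(w)=\mathbb E_T(1-w_{f_{t-1}f_t,t}).$$

**Lemma 3.1 (Stable labelings are traps).** *Let Assumption 1 hold, and let $f$ be stable with margin $\mu$ and memory at most $d$. Suppose that, as $d\to\infty$,*

$$d^{-1/2}+(d^2/T)^{1/4}+\bar\lambda\sqrt k=o(\delta),\qquad \delta=o(\mu^2). \tag{4}$$

*For a suitable constant $C_1$, define*

$$\mathcal U_f=\big\{\theta:\ \|B_j-\mathrm{Id}_m\otimes A_j^f\|_F\le C_1\delta\sqrt d,\ \ |\sigma_j^2-s_j|\le C_1\delta,\ \ p_{ij}\ge\pi_f/2\ \text{ for all } i,j\big\}.$$

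*With probability tending to one, both of the following hold:*

*(i) the M-step maps all weights with $\operatorname{err}_f(w)\le\delta$ into the interior of $\mathcal U_f$;*

*(ii) the E-step maps every $\theta\in\mathcal U_f$ to weights with $\operatorname{err}_f(w)\le\delta$, for every choice of windows.*

*The constants depend only on $C_0,\varrho,P_Z$ and a lower bound on $\pi_f$. In particular, $k$, the blocks and $f$ may vary with $d$.*

The true labeling $f_t=Z_t$ is stable, with $A_j^f=A_j$ and $s_j=1$. Under Assumptions 1 and 2, a start near the truth therefore recovers all but a vanishing fraction of the regimes.

We say that the algorithm is *captured by $f$* if, after a possible exchange of the two labels,

$$\sup_{q\ge2}\ \max_j\Big\{\operatorname{err}_f(w^{(q)})+d^{-1/2}\|B_j^{(q)}-\mathrm{Id}_m\otimes A_j^f\|_F+\big|(\sigma_j^{(q)})^2-s_j\big|\Big\}\le\delta_d .$$

Each statement about capture below holds for some deterministic sequence $\delta_d\to0$.

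### 3.2 Analysis of the random initialization

Define the one-regime fit $\bar A=E[A_{Z_t}S_t]\bar S^{-1}$, where $\bar S=ES_t$, and put

$$G_t=(A_{Z_t}-\bar A)S_t,\qquad v_t=1+\tfrac1k\operatorname{tr}\{(A_{Z_t}-\bar A)S_t(A_{Z_t}-\bar A)^\top\},\qquad \bar v=Ev_t.$$

Note that $EG_t=0$. For a fixed symmetric $k\times k$ matrix $H$, let $h_t=\langle H,S_t\rangle/\operatorname{tr}S_t$ and

$$\Lambda_t(H)=\frac k{\bar v}\operatorname{Cov}(h_0,v_0)\,(v_t-\bar v)+2\big\langle E[h_0G_0]\bar S^{-1},G_t\big\rangle. \tag{5}$$

Let $\mathcal H_f$ be the set of $H$ for which $(-1)^{f_t}\Lambda_t(H)$ has constant sign and is bounded away from zero over all regime histories.

**Theorem 3.2 (Limit of a random start).** *Let Assumptions 1 and 2 hold, and initialize by (3). There are random matrices $H_m$, depending only on $\Gamma_1,\Gamma_2$ and converging in law to a standard Gaussian element $H_\infty$ of the space of symmetric $k\times k$ matrices, such that*

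$$\mathbb E_T\Big|m^{-1/2}\ell_t(\theta^{(1)})-\sqrt{2/\pi}\;\bar v^{-1}\Lambda_t(H_m)\Big|=o_P(1). \tag{6}$$

*If $f$ is a fixed stable labeling, the algorithm is captured by $f$ with probability at least $P(H_\infty\in\mathcal H_f)-o(1)$.*

The first term of (5) comes from the fitted variances and the second from the fitted coefficients. Since $h_t$ depends only on past regimes, the second term vanishes when the regimes are independent over time. The algorithm then sorts the data by residual size alone.

**Theorem 3.3 (Failure of the random start).** *Let Assumption 2 hold, and initialize by (3).*

*(a) Let all entries of $P_Z$ equal $1/2$, and let $k\ge2$. For Lebesgue-almost every pair $(A_1^\circ,A_2^\circ)$ there is $\alpha_0>0$ with the following property. If $A_j=\alpha A_j^\circ$ with $0<\alpha\le\alpha_0$, the algorithm is captured by $f_t=Z_{t-1}$ with probability tending to one. For this labeling,*

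$$A_1^f=A_2^f=(A_1+A_2)/2,\qquad s_1\ne s_2 .$$

*(b) The same conclusion holds for $A_1=\operatorname{diag}(\varrho,0)$, $A_2=0$ and every $\varrho\in(0,1)$. In this example, capture by $Z_{t-1}$ has probability tending to one for every $P_Z$ in a neighborhood of the matrix with entries $1/2$.*

*(c) Let $P_Z$ be any transition matrix with positive entries, and let $\varepsilon>0$. There are an integer $n$ and blocks satisfying Assumption 1 such that, with probability at least $1-\varepsilon-o(1)$, the algorithm is captured by the labeling that records whether $Z_{t-1}=\dots=Z_{t-n}=1$.*

In (a), the estimated regime agrees with the current one at only half of the time points, although the posterior probabilities are nearly zero or one. Both fitted matrices stay at Frobenius distance of order $\sqrt d$ from both true matrices. By a union bound, any fixed number of restarts all fail, whatever rule is used to choose among them.

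In (b), half of the coordinates alternate between white noise and an AR(1) process. For independent, equally likely regimes, EM reports the coefficient $\varrho/2$ in both regimes, with variances

$$1+\frac{\varrho^2}8\cdot\frac{2+\varrho^2}{2-\varrho^2}\qquad\text{and}\qquad 1+\frac{\varrho^2}8 .$$

The models in (a) and (b) satisfy $\|B_j^*\|<1$. Those in (c) are stationary with finite memory, but do not satisfy this norm condition.

### 3.3 The number of traps

Our last result allows persistent regimes and keeps the norm condition. The likelihood is conditional on $Y_0$, with a fixed law for $Z_0$.

**Theorem 3.4 (Many local maxima).** *Let both diagonal entries of $P_Z$ equal $p\in(0,1)$, and let $\varrho\in(0,1)$ satisfy $|2p-1|<\varrho^8$. There are $c>0$ and a sequence of models (1), with $d\to\infty$, in which $\|B_j^*\|\le\varrho$ and each row and column of $B_j^*$ has at most one nonzero entry, such that the following holds.*

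*If $T\ge d^3$ and $\bar\lambda\le d^{-1/2}$, then with probability tending to one there are at least $\exp(d^c)$ compact parameter sets, each mapped into its own interior by every iteration of the algorithm. The sets are disjoint even after exchanging labels, and none contains the true parameter. Each contains a local maximum of the likelihood.*

These maxima are not caused by overfitting, since $T$ may be arbitrarily large relative to $d$.

## 4 Discussion

In a mixture of regressions, the predictors usually carry no information about the labels. In a switching autoregression they encode the regime history, and in high dimensions a single observation reveals several past regimes. A two-regime model thus contains many well-separated clusters, and EM can group them in the wrong way.

Parts (a) and (b) of Theorem 3.3 have a simple repair. The shifted weights $w_{ij,t+1}$ have vanishing error relative to the true labeling. By Lemma 3.1, a run restarted from them is captured by the truth. It is therefore worth trying time-shifted weights whenever EM returns regimes that differ only in variance.

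Our results are asymptotic, and we have not tracked the dimension at which they take effect. They do not contradict the successful experiments of Li et al. (2022), which use other designs and $d\le90$. Cross-validated penalties are covered only when the grid respects $\bar\lambda$. We leave open whether Theorem 3.3(c) holds under the norm condition for strongly persistent chains.

# Appendix

## A Proof outlines

For Lemma 3.1, a labeling error $\delta$ moves the normalized parameters by $O(\delta)$. Such a move misclassifies only a fraction $O(\delta^2/\mu^2)$ of the time points. The bounds hold simultaneously for all weights, so they apply to every iteration.

For Theorem 3.2, we condition on the data and expand the first weights in Hermite polynomials of the initial matrices. Most pairs of predictors are nearly orthogonal, so only the quadratic term contributes to the M-step. That term can be computed exactly.

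Theorems 3.3 and 3.4 then reduce to calculations with the blocks. The concentration bounds used throughout are collected in Appendix F.

## B Proof of Lemma 3.1

**Step I: an event of high probability.** Put $B_j^f=\mathrm{Id}_m\otimes A_j^f$, $R_{j,t}=Y_t-B_j^fX_t$ and $G_{j,t}=(A_{Z_t}-A_j^f)S_t$. We have $\|A_j^f\|\le C$ and $1\le v_{j,t},s_j\le C$. Moreover,

$$E[R_{j,t}X_t^\top\mid Z]=\mathrm{Id}_m\otimes G_{j,t},\qquad E[\|R_{j,t}\|^2\mid Z]=d\,v_{j,t},\qquad E[I\{f_t=j\}G_{j,t}]=0.$$

By Lemma F.1 and (4), the following hold with probability tending to one:

1. The variable $\nu$ of Lemma F.1 is at most $d\delta^2$, and $\|\mathbb E_TX_tX_t^\top\|\le C$.
2. The time averages of $I\{f_{t-1}=i,f_t=j\}$, $I\{f_t=j\}v_{j,t}$ and $k^{-1/2}I\{f_t=j\}G_{j,t}$ are within $\delta$ of their means, the last in Frobenius norm.

We also need

$$\inf_{\|a\|=1}\mathbb E_TI\{f_t=j\}|a^\top X_t|\ge\pi_f/2. \tag{7}$$

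Given $Z$ and a unit vector $a$, the Gaussian vector $(a^\top X_t)_{t\le T}$ has variances at least one and a covariance matrix of bounded norm. Since $P(f_t=j)\ge2\pi_f$, property 2 shows that the average in (7) has conditional mean at least $\pi_f$. Gaussian concentration bounds the probability of a deviation $\pi_f/4$ by $2e^{-cT}$. Under property 1 the average is $C$-Lipschitz in $a$. A net of size $e^{Cd}$ now gives (7) with probability tending to one.

We work on the intersection of these events. For any matrix $B_j$, define $\eta_{j,t}=d^{-1/2}\|Y_t-B_jX_t\|-v_{j,t}^{1/2}$. Lemma F.1(iii) gives $\mathbb E_T(\|R_{j,t}\|^2/d-v_{j,t})^2\le C\nu/d$. Hence

$$\mathbb E_T\eta_{j,t}^2\le C\big(\delta^2+\|B_j-B_j^f\|_F^2/d\big). \tag{8}$$

**Step II: the M-step.** If $\operatorname{err}_f(w)\le\delta$, then $\mathbb E_T|w_{j,t}-I\{f_t=j\}|\le\delta$. By (7) and the Cauchy–Schwarz inequality, every unit vector $a$ satisfies

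$$\mathbb E_Tw_{j,t}(a^\top X_t)^2\ge\big(\mathbb E_Tw_{j,t}|a^\top X_t|\big)^2\ge(\pi_f/2-C\sqrt\delta)^2\ge c.$$

By Lemma F.1(iii) and property 2,

$$\|\mathbb E_Tw_{j,t}R_{j,t}X_t^\top\|_F\le C\sqrt\nu+\sqrt m\,\|\mathbb E_Tw_{j,t}G_{j,t}\|_F\le C\delta\sqrt d .$$

Let $B_j^f+D$ be the updated matrix. The matrix $B_j^f$ has at most $dk$ nonzero entries, so comparing the objective at these two matrices gives

$$c\|D\|_F^2\le\big(2\|\mathbb E_Tw_{j,t}R_{j,t}X_t^\top\|_F+\bar\lambda\sqrt{dk}\big)\|D\|_F. \tag{9}$$

Thus $\|D\|_F\le C\delta\sqrt d$. By (8) and property 2,

$$\sigma_j^2=\frac{\mathbb E_Tw_{j,t}(v_{j,t}^{1/2}+\eta_{j,t})^2}{\mathbb E_Tw_{j,t}}=s_j+O(\delta).$$

Finally, $p_{ij}\ge\mathbb E_Tw_{ij,t}\ge\pi_f-2\delta$. This proves (i) for large enough $C_1$.

**Step III: the E-step.** For $\theta\in\mathcal U_f$,

$$\Big|\log\sigma_j^2+\frac{\|Y_t-B_jX_t\|^2}{d\sigma_j^2}-c_{j,t}\Big|\le C(\delta+|\eta_{j,t}|+\eta_{j,t}^2).$$

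By (8) and Markov's inequality, the right side is at most $\mu/4$ for both $j$, except at a fraction $C\delta^2/\mu^2$ of the times. At all other times, $\ell_t(\theta)$ favors $f_t$ by at least $d\mu/4$. Property (E) gives

$$\operatorname{err}_f(w)\le C\delta^2/\mu^2+Ce^{-d\mu/4}+1/T=o(\delta),$$

where we used (4). This proves (ii). ∎

## C Proof of Theorem 3.2

For a $d\times d$ matrix $M$, let $[M]$ be the average of its $m$ diagonal $k\times k$ blocks. Then $\|[M]\|_F\le m^{-1/2}\|M\|_F$ and $[(\mathrm{Id}_m\otimes a)M(\mathrm{Id}_m\otimes b)]=a[M]b$. Define

$$W=\frac{\Gamma_2^\top\Gamma_2-\Gamma_1^\top\Gamma_1}{2\sqrt d},\qquad H_m=\sqrt m\,[W],\qquad\kappa=\sqrt{2/\pi}.$$

Since $\|\Gamma_j\|=O_P(\sqrt d)$, we have $\|W\|=O_P(\sqrt d)$. The matrix $H_m$ is a normalized sum of $dm$ centered i.i.d. matrices with a fixed law, and $\operatorname{Var}\langle H_m,M\rangle=\|M\|_F^2$ for symmetric $M$. The central limit theorem gives $H_m\Rightarrow H_\infty$. Below, $h_t$ is defined with $H=H_m$, which is held fixed in expectations involving $h_0$.

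**Step I: linearization of the first weights.** By (E), the first weights are $(1\pm u_t)/2$, where $u_t=\tanh\{\ell_t(\theta^{(0)})/2\}$. Set

$$\tilde u_t=\kappa\,\frac{X_t^\top WX_t}{m\operatorname{tr}S_t},\qquad V_t=(X_t^\top,Y_t^\top,d^{1/4})^\top .$$

We claim that

$$\|\mathbb E_T(u_t-\tilde u_t)V_tV_t^\top\|_F=o_P(1). \tag{10}$$

Let $r_{st}=X_s^\top X_t/(\|X_s\|\|X_t\|)$ and $\chi_t=\|X_t\|^2/(m\operatorname{tr}S_t)$. Call $t$ *regular* if

$$|\chi_t-1|\le d^{-1/4},\qquad \|Y_t\|^2\le Cd,\qquad |r_{t,t+1}|\le1-c.$$

For suitable constants, concentration of Gaussian quadratic forms shows that $t$ is irregular with probability at most $Ce^{-c\sqrt d}$. For the third condition, note that $X_{t+1}=Y_t$ contains independent noise of squared norm close to $d$. Since $E(u_t-\tilde u_t)^2\le C$, the irregular times contribute at most $Cde^{-c\sqrt d}$ to (10) in expectation.

Now condition on $(Y,Z)$, and write $E_\Gamma$ for expectation over the initial matrices. The vectors $g_t=(\Gamma_1X_t,\Gamma_2X_t)/\|X_t\|$ are standard normal in $\mathbb R^{2d}$, with cross-covariances $r_{st}\mathrm{Id}_{2d}$. Writing $g_t=(g',g'')$, we have

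$$\ell_t(\theta^{(0)})=\tau^2\|X_t\|^2\sqrt d\,(\xi+\zeta),\qquad\tilde u_t=\kappa\chi_t\xi,$$

where

$$\xi=\frac{\|g''\|^2-\|g'\|^2}{2\sqrt d},\qquad\zeta=\frac{Y_t^\top(g'-g'')}{\tau\|X_t\|\sqrt d}.$$

Thus $u_t-\tilde u_t=\psi_t(g_t)$ for a function $\psi_t$ that changes sign when $g'$ and $g''$ are exchanged. In particular, $\psi_t$ has mean zero.

Fix a regular $t$. Then $\zeta$ is centered normal with variance $O(1/d)$. The Berry–Esseen theorem gives $P_\Gamma(|\xi|\le x)\le C(x+d^{-1/2})$. If $|\xi|>2d^{-1/2}\log d$ and $|\zeta|\le d^{-1/2}\log d$, then $u_t$ is within $2e^{-cd}$ of $\operatorname{sgn}\xi$. Consequently,

$$\|u_t-\operatorname{sgn}\xi\|_{L^{4/3}}\le C(d^{-1/2}\log d)^{3/4}\le Cd^{-1/3}.$$

By Hölder's inequality and (G3) of Appendix F, the Hermite components of degrees one and two of this difference have $L^2$ norm $O(d^{-1/3})$.

The function $\operatorname{sgn}\xi$ is even, is invariant under separate orthogonal transformations of $g'$ and $g''$, and changes sign under their exchange. Its component of degree one is therefore zero. Since $E\xi^2=1$, its component of degree two is $(E|\xi|)\xi$, and $E|\xi|\to\kappa$. Uniformly over regular $t$, we obtain

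$$\|\psi_t^{(1)}\|_{L^2}\le Cd^{-1/3},\qquad\|\psi_t^{(2)}\|_{L^2}=o(1),\qquad\|\psi_t\|_{L^2}\le C.$$

For regular $s,t$, Mehler's formula (G2) yields

$$|E_\Gamma\psi_s(g_s)\psi_t(g_t)|\le Cd^{-2/3}|r_{st}|+o(1)r_{st}^2+C|r_{st}|^3,$$

and $|r_{st}|\le C|X_s^\top X_t|/d$.

Put $\rho_{st}=d^{-1/2}+\varrho^{|s-t|}$. Given $Z$, both $X_s^\top X_t$ and $V_s^\top V_t$ have mean $O(d\rho_{st})$ and variance $O(d)$. By (G3), each fixed $L^p$ norm is $O(d\rho_{st})$. Since $\langle V_sV_s^\top,V_tV_t^\top\rangle=(V_s^\top V_t)^2$, the regular part of (10) has expected squared norm at most

$$\frac{Cd^2}{T^2}\sum_{s,t}\big(d^{-2/3}\rho_{st}^3+o(1)\rho_{st}^4+\rho_{st}^5\big)\le C\Big(d^{-1/6}+o(1)+d^{-1/2}+\frac{d^2}T\Big)\to0.$$

This proves (10).

**Step II: weighted moments.** By (G3),

$$E\big[\|\tilde u_tV_tV_t^\top\|_F^2\mid Z,W\big]\le C\big(\|W\|_F^2+m\|H_m\|_F^2\big)=O_P(d^2).$$

Lemma F.1(i), applied given $W$, lets us replace $\tilde u_tV_tV_t^\top$ in (10) by its conditional mean given $(Z,W)$. With $U_t=(X_t^\top,Y_t^\top)^\top$ and $\Psi_t=E[U_tX_t^\top\mid Z]$, the Gaussian fourth-moment formula gives

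$$E[\tilde u_tU_tU_t^\top\mid Z,W]=\frac{\kappa h_t}{\sqrt m}E[U_tU_t^\top\mid Z]+\frac{2\kappa}{m\operatorname{tr}S_t}\Psi_tW\Psi_t^\top .$$

Also $E[\tilde u_t\mid Z,W]=\kappa h_t/\sqrt m$. The displayed matrix has spectral norm $O_P(d^{-1/2})$, uniformly in $t$. Since $[W]=H_m/\sqrt m$, its second term contributes only $O_P(m^{-3/2})$ to the block average of each of its four $d\times d$ submatrices.

Let $R_t=Y_t-(\mathrm{Id}_m\otimes\bar A)X_t$. It follows that

$$\|\mathbb E_Tu_tX_tX_t^\top\|=o_P(1),\qquad\|\mathbb E_Tu_tR_tX_t^\top\|_F=O_P(1).$$

Using also the ergodic theorem for $Z$, we obtain, up to errors $o_P(m^{-1/2})$,

$$[\mathbb E_Tu_tR_tX_t^\top]=\frac{\kappa E[h_0G_0]}{\sqrt m},\qquad\frac{\mathbb E_Tu_t\|R_t\|^2}d=\frac{\kappa E[h_0v_0]}{\sqrt m},\qquad\mathbb E_Tu_t=\frac{\kappa Eh_0}{\sqrt m}.$$

The last identity comes from the final diagonal entry of $V_tV_t^\top$. For the unweighted moments, Lemma F.1 gives

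$$\|\mathbb E_TX_tX_t^\top-\mathrm{Id}_m\otimes\bar S\|_F+\|\mathbb E_TR_tX_t^\top\|_F=o_P(1),\qquad\mathbb E_T\|R_t\|^2/d=\bar v+o_P(m^{-1/2}).$$

**Step III: proof of (6).** Let $D_j=B_j^{(1)}-\mathrm{Id}_m\otimes\bar A$. Upper signs below refer to $j=1$. By Step II, the matrix $\mathbb E_T(1\pm u_t)X_tX_t^\top$ is within $o_P(1)$ of $\mathrm{Id}_m\otimes\bar S$ in spectral norm. The comparison used in (9) therefore gives $\|D_j\|_F=O_P(1)$.

The optimality condition of the M-step is

$$D_j\,\mathbb E_T(1\pm u_t)X_tX_t^\top=\mathbb E_T(1\pm u_t)R_tX_t^\top-\lambda\Xi_j,$$

where the entries of $\Xi_j$ lie in $[-1,1]$. Take block averages and use $\lambda\|[\Xi_j]\|_F\le\bar\lambda k=o(m^{-1/2})$. This gives

$$[D_j]=\pm\kappa m^{-1/2}E[h_0G_0]\bar S^{-1}+o_P(m^{-1/2}).$$

The terms involving $D_j$ change the variance update by $O_P(1/d)$, so

$$(\sigma_j^{(1)})^2=\bar v\pm\kappa m^{-1/2}\operatorname{Cov}(h_0,v_0)+o_P(m^{-1/2}).$$

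By Lemma F.1(iii),

$$\mathbb E_T\Big|\|R_t-D_jX_t\|^2-\|R_t\|^2+2m\langle[D_j],G_t\rangle\Big|\le C\sqrt\nu\,\|D_j\|_F+\mathbb E_T\|D_jX_t\|^2=o_P(\sqrt m),$$

and $\mathbb E_T\big|\|R_t\|^2/d-v_t\big|=o_P(1)$. Substitution in (2) gives

$$\ell_t(\theta^{(1)})=\frac{d\{(\sigma_1^{(1)})^2-(\sigma_2^{(1)})^2\}}{2\bar v^2}(v_t-\bar v)+\frac m{\bar v}\langle[D_1]-[D_2],G_t\rangle+e_t,$$

with $\mathbb E_T|e_t|=o_P(\sqrt m)$. Inserting the two expansions above proves (6).

**Step IV: the fitted transition probabilities.** Given $(Y,Z)$, each $u_t$ has mean zero and $|u_t|\le1$. For regular $t$, (G1) gives $|E_\Gamma u_tu_{t+1}|\le|r_{t,t+1}|\le1-c$.

For regular $s,t$, the pairs $(g_s,g_{s+1})$ and $(g_t,g_{t+1})$ have covariance matrices bounded below. Hence (G1) also gives

$$|\operatorname{Cov}_\Gamma(u_su_{s+1},u_tu_{t+1})|\le C\max_{a,b\in\{0,1\}}|r_{s+a,t+b}|.$$

The average of the right side over $s,t$ is $o_P(1)$. Therefore $|T^{-1}\sum_{t<T}u_tu_{t+1}|\le1-c+o_P(1)$. By (E), $w^{(1)}_{ij,t}=(1\pm u_{t-1})(1\pm u_t)/4$ for $t\ge2$. As $\mathbb E_Tu_t=o_P(1)$, all $p_{ij}^{(1)}$ exceed $c/8$ with probability tending to one.

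**Step V: capture.** Let $M(H)=\max_\pm\inf\{\pm(-1)^{f_t}\Lambda_t(H)\}$, where the infimum is over regime histories. This function is continuous, and $\mathcal H_f=\{M>0\}$. Choose $a\to0$ so slowly that $a\sqrt m\to\infty$ and the left side of (6) is at most $a^2$ with probability tending to one. Weak convergence gives

$$P\{M(H_m)\ge a\}\ge P(H_\infty\in\mathcal H_f)-o(1).$$

On these events, after a possible exchange of labels, $\ell_t(\theta^{(1)})$ favors $f_t$ by at least $ca\sqrt m$ at all but a fraction $Ca$ of the times. Step IV and (E) show that $\operatorname{err}_f(w^{(2)})\le\delta$ for a deterministic $\delta\to0$. We enlarge $\delta$ so that (4) holds. Alternating the two parts of Lemma 3.1 then proves capture. ∎

## D Proof of Theorem 3.3

**Step I: independent, equally likely regimes.** Let $f_t=Z_{t-1}$. Since $Z_t$ is independent of $(f_t,S_t)$, we have

$$A_j^f=\bar A=(A_1+A_2)/2,\qquad v_{j,t}=v_t=1+\tfrac1{4k}\operatorname{tr}\{(A_1-A_2)S_t(A_1-A_2)^\top\}.$$

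Also $\bar v=(s_1+s_2)/2$ and $E[h_0G_0]=0$. Thus

$$\Lambda_t(H)=\frac k{\bar v}\langle H,\Omega\rangle(v_t-\bar v),\qquad\Omega=E\Big[(v_0-\bar v)\frac{S_0}{\operatorname{tr}S_0}\Big].$$

If $s_1\ne s_2$, then $c_{2,t}-c_{1,t}=(s_2^{-1}-s_1^{-1})(v_t-\vartheta)$, where

$$\vartheta=\frac{s_1s_2\log(s_1/s_2)}{s_1-s_2}$$

lies strictly between the harmonic and arithmetic means of $s_1,s_2$. It therefore suffices to check two conditions:

1. Both $v_t-\bar v$ and $v_t-\vartheta$ have the sign of $s_{f_t}-\bar v$ and are bounded away from zero.
2. $\Omega\ne0$.

Indeed, $f$ is then stable and $H_\infty\in\mathcal H_f$ almost surely, so Theorem 3.2 applies.

**Step II: part (a).** Put $\Delta=A_1^\circ-A_2^\circ$ and $Q=A_1^\circ A_1^{\circ\top}-A_2^\circ A_2^{\circ\top}$. Let $b=\operatorname{tr}(\Delta Q\Delta^\top)$ and $Q_0=Q-k^{-1}(\operatorname{tr}Q)\mathrm{Id}_k$. Both are polynomial in $(A_1^\circ,A_2^\circ)$, and both are nonzero at $A_1^\circ=\operatorname{diag}(1,0,\dots,0)$, $A_2^\circ=0$. Hence both are nonzero almost everywhere.

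Let $z_t=3-2Z_t$. As $\alpha\to0$, uniformly over histories, $S_t=\mathrm{Id}_k+\alpha^2A^\circ_{Z_{t-1}}A_{Z_{t-1}}^{\circ\top}+O(\alpha^4)$. Therefore

$$v_t-\bar v=\frac{\alpha^4b}{8k}z_{t-1}+O(\alpha^6),\qquad\frac{S_t}{\operatorname{tr}S_t}-E\frac{S_t}{\operatorname{tr}S_t}=\frac{\alpha^2}{2k}z_{t-1}Q_0+O(\alpha^4).$$

It follows that $\vartheta-\bar v=O(\alpha^8)$ and $\Omega=\alpha^6bQ_0/(16k^2)+O(\alpha^8)$. Both conditions hold for small $\alpha$.

**Step III: part (b).** Here $S_t=\operatorname{diag}(x_t,1)$ and $v_t=1+\varrho^2x_t/8$, where $x_t=1+\varrho^2I\{Z_{t-1}=1\}x_{t-1}$. We have

$$1<Ex_t=(1-\varrho^2/2)^{-1}<1+\varrho^2.$$

If $Z_{t-1}=2$, then $x_t=1$ and $v_t=s_2<\vartheta<\bar v$. If $Z_{t-1}=1$, then $x_t\ge1+\varrho^2$, so $v_t$ exceeds $\bar v$ by a fixed amount. Also $\Omega_{11}>0$, because $v_t$ and $x_t/(1+x_t)$ are strictly increasing in $x_t$. This verifies both conditions.

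For a general $P_Z$, we have $h_t=H_{22}+(H_{11}-H_{22})x_t/(1+x_t)$. Constants in $h_t$ do not affect (5), so $\Lambda_t(H)$ is $H_{11}-H_{22}$ times a function of the history alone. This function and the costs $c_{j,t}$ are continuous in $P_Z$, uniformly over histories. The strict inequalities therefore persist in a neighborhood.

**Step IV: path designs.** Suppose that the $k$ coordinates form disjoint directed paths. Let $A_j$ send coordinate $e$ to its successor with weight $\gamma_e\chi_e(j)$, and send the last coordinate of each path to zero. Then $S_t$ is diagonal, with entries $S_t(e)$. For any labeling, $A_j^f$ is supported on the same edges and has weights $\gamma_e\bar\chi_{e,j}$, where

$$\bar\chi_{e,j}=\frac{E[I\{f_t=j\}\chi_e(Z_t)S_t(e)]}{E[I\{f_t=j\}S_t(e)]},\qquad v_{j,t}=1+\frac1k\sum_e\gamma_e^2\{\chi_e(Z_t)-\bar\chi_{e,j}\}^2S_t(e). \tag{11}$$

The same formulas without the indicators give $\bar A$ and $v_t$.

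**Step V: part (c).** In this step $p_{ij}$ denotes the true transition probabilities. Let $\mathcal E_t=\{Z_{t-1}=\dots=Z_{t-n}=1\}$, and choose $n\ge2$ so that

$$P(\mathcal E_t)<\min(p_{11},p_{12})/\max(p_{11},p_{12}). \tag{12}$$

Set $f_t=1$ on $\mathcal E_t$ and $f_t=2$ otherwise. All four transitions of $f$ have positive probability.

Use the two paths $0\to1\to\dots\to n+1$ and $a\to b$. The first $n$ edges have weight $\gamma I\{Z_t=1\}$. The edge $n\to n+1$ has weight $\gamma z_t$, where $z_t=3-2Z_t$. The edge $a\to b$ has the constant weight $\gamma^{n+1}$. All products of $n+2$ blocks vanish, so Assumption 1 holds. For $0\le i\le n$,

$$S_t(i)=\sum_{r=0}^i\gamma^{2r}I\{Z_{t-1}=\dots=Z_{t-r}=1\},$$

while $S_t(n+1)=1+\gamma^2S_{t-1}(n)$ and $S_t(b)=1+\gamma^{2n+2}$.

Let $\gamma\to\infty$, and put $\bar z=p_{11}-p_{12}$. Uniformly over histories,

$$\frac{kv_t}{\gamma^{2n+2}}\to v_t^\infty=(z_t-\bar z)^2I\{\mathcal E_t\},\qquad h_t\to h_t^\infty=H_{bb}+\tfrac12(H_{n+1,n+1}-H_{bb})I\{\mathcal E_{t-1}\}.$$

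In the second term of (5), the first $n$ edges contribute $O(\gamma^{2n})$ and the edge $a\to b$ contributes zero. The edge $n\to n+1$ contributes $o(\gamma^{2n+2})$, because the Markov property gives $E[h_t^\infty(z_t-\bar z)I\{\mathcal E_t\}]=0$. On the other hand,

$$\operatorname{Cov}(I\{\mathcal E_{t-1}\},v_t^\infty)=4p_{11}p_{12}P(\mathcal E_t)\{p_{11}-P(\mathcal E_t)\}>0.$$

If $H_{n+1,n+1}\ne H_{bb}$, it follows that $\gamma^{-2n-2}\Lambda_t(H)$ converges uniformly to a nonzero multiple of $v_t^\infty-Ev_t^\infty$. This difference is negative off $\mathcal E_t$. It is positive on $\mathcal E_t$ by (12), since $v_t^\infty\ge4\min(p_{11},p_{12})^2$ there and $Ev_t^\infty=4p_{11}p_{12}P(\mathcal E_t)$. Hence $P(H_\infty\in\mathcal H_f)\to1$ as $\gamma\to\infty$.

It remains to check stability. Since $f_t$ and $S_t$ depend only on past regimes, (11) gives $|z_t-\bar\chi_{n,j}|\ge2\min_{i,l}p_{il}$. Thus both $v_{j,t}$ are of exact order $\gamma^{2n+2}$ on $\mathcal E_t$. Off $\mathcal E_t$ they are $O(\gamma^{2n})$, and they have this exact order when the preceding run of ones has length $n-1$. Therefore $s_1\asymp\gamma^{2n+2}$ and $s_2\asymp\gamma^{2n}$. It follows that

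$$c_{2,t}-c_{1,t}\ge c\gamma^2-C\log\gamma\ \text{ on }\mathcal E_t,\qquad c_{1,t}-c_{2,t}\ge2\log\gamma-C\ \text{ off }\mathcal E_t.$$

Fix a large $\gamma$ and apply Theorem 3.2. ∎

## E Proof of Theorem 3.4

We write the regimes as $z_t=3-2Z_t$, let the labels take values $\pm1$, and put $\phi=|2p-1|$.

**Step I: construction.** Fix integers $n,L\ge1$ and let $J=2L+n+1$. For each $(x,y)\in\{\pm1\}^n\times\{\pm1\}$, take a path $J\to J-1\to\dots\to0\to-1$. The edge leaving position $i$ has weight $\varrho\chi_i(z_t)$, where

$$\chi_0(z)=z,\qquad\chi_{L+i}(z)=I\{z=x_i\}\ \ (1\le i\le n),\qquad\chi_J(z)=I\{z=y\},$$

and $\chi_i=1$ otherwise. We call the edges with indicator weights *gates*. The block size is $k=2^{n+1}(J+2)$, and the norm and sparsity requirements hold.

At time $0$, the variance at position $i\ge0$ of path $(x,y)$ is

$$S_0(x,y,i)=\sum_{r=0}^{J-i}\varrho^{2r}\prod_{l=1}^r\chi_{i+l}(z_{-l}).$$

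Let $\omega=(z_{-L-1},\dots,z_{-L-n})$ and $\mathcal F=\sigma(z_0,\dots,z_{-L-n})$. The variance at the start of every gate is $\mathcal F$-measurable. At position $0$,

$$S_0(x,y,0)=a_x(\omega)+\tfrac12\varrho^{2J}I\{\omega=x\}\,y\,z_{-J}, \tag{13}$$

where $1\le a_x\le C$ and $a_x$ does not depend on $y$. The Markov property and reversibility give

$$|E[z_{-J}\mid\mathcal F]|\le\phi^L,\qquad|E[z_0\mid z_{-L-1},z_{-L-2},\dots]|\le\phi^L. \tag{14}$$

For each function $g:\{\pm1\}^n\to\{\pm1\}$, define a labeling by $f_0=z_0\,g(\omega)\,z_{-J}$ and time shifts. Given the past, each label has probability at least $p_*=\min(p,1-p)$. Hence $\pi_f\ge p_*^2$.

**Step II: all these labelings are stable.** We use $I\{f_0=j\}=(1+jf_0)/2$. By (14), every bounded $\mathcal F$-measurable variable $F$ satisfies

$$E[F\mid f_0=j]=EF+O(\phi^L). \tag{15}$$

By (11), the fitted value at each gate is therefore the same in both classes, up to $O(\phi^L)$. Edges of constant weight are fitted exactly. For the edge leaving position $0$, (11), (13) and (14) give

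$$\bar\chi_{(x,y,0),j}=j\,y\,g(x)\beta_x+O(\phi^L),\qquad\beta_x=\frac{\varrho^{2J}P(\omega=x)}{2Ea_x(\omega)}.$$

Summing over these edges,

$$\sum_{x,y}\{z_0-jyg(x)\beta_x\}^2S_0(x,y,0)=2\sum_x(1+\beta_x^2)a_x(\omega)-2jf_0\varrho^{2J}\beta_\omega .$$

Consequently,

$$v_{j,0}=F-jf_0\,\mu_\omega+O(\phi^L),\qquad\mu_\omega=2\varrho^{2J+2}\beta_\omega/k,$$

where $F$ is bounded, $\mathcal F$-measurable and does not depend on $j$. Applying (15) to $F-\mu_\omega$ gives $s_{+1}-s_{-1}=O(\phi^L)$. Therefore

$$c_{-f_0,0}-c_{f_0,0}\ge c\,\varrho^{4J}p_*^n/k-C\phi^L.$$

Since $\phi<\varrho^8$, we can take $L=C_2n$ with an integer $C_2$ so large that the last term is negligible as $n\to\infty$. All $2^{2^n}$ labelings are then stable with margin $\mu=e^{-C_3n}$, for a constant $C_3$.

If $g\ne g'$, some fitted coefficient differs by $2\varrho\beta_x-O(\phi^L)$. After enlarging $C_3$, the corresponding fits satisfy

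$$k^{-1/2}\|A_j^f-A_j^{f'}\|_F\ge e^{-C_3n}. \tag{16}$$

The same bound separates each fit from both true blocks, since $\beta_x\le1/2$.

**Step III: counting.** Let $m=\lceil e^{C_4n}\rceil$, with $C_4$ so large that $k\le\sqrt d$ and $e^{-C_3n}\ge d^{-1/20}$. Then (4) holds with $\delta=d^{-1/5}$.

Exchanging the labels replaces $g$ by $-g$, so we keep one function from each such pair. By (16), the sets $\mathcal U_f$ are disjoint, even after an exchange, and exclude the truth. The failure probability in Lemma 3.1 tends to zero uniformly in $g$. By Markov's inequality, with probability tending to one its conclusion holds for at least $2^{2^n-2}$ of the retained labelings. Since $d\le e^{Cn}$, this number is at least $\exp(d^c)$.

Finally, maximize the likelihood over one of these compact sets. An EM step with exact smoothing and $\lambda=0$ does not decrease the likelihood, and it maps the maximizer into the interior of the set. The image is an interior maximizer, hence a local maximum. ∎

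## F Useful lemmas

We use three standard facts about Gaussian variables (see Janson, 1997).

**(G1) Maximal correlation.** For jointly Gaussian vectors $\xi,\xi'$, the correlation between square-integrable functions of $\xi$ and of $\xi'$ is at most their largest canonical correlation in absolute value.

**(G2) Mehler's formula.** If $g,g'$ are jointly Gaussian, standard normal, and have cross-covariance $r\,\mathrm{Id}$, then $E\psi(g)\psi'(g')=\sum_{n\ge0}r^n\langle\psi^{(n)},\psi'^{(n)}\rangle_{L^2}$. Here $\psi^{(n)}$ is the Hermite component of degree $n$.

**(G3) Hypercontractivity.** A polynomial $F$ of degree at most two in Gaussian variables satisfies $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for $p\ge2$.

The constants in the next lemma do not depend on $d$ or $k$. We avoid $\beta$-mixing coefficients, which generally depend on the dimension (Han and Wu, 2019).

**Lemma F.1 (Time averages).** *Let Assumption 1 hold, and let $U_t=(X_t^\top,Y_t^\top)^\top$.*

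*(i) If $F_t$ is a function of $(U_t,Z)$ with values in a Euclidean space and $E[\|F_t\|^2\mid Z]\le b^2$, then*

$$E\big\|\mathbb E_T(F_t-E[F_t\mid Z])\big\|^2\le Cb^2/T.$$

*(ii) Let $F_t=F(Z_t,Z_{t-1},\dots)$ take values in a Euclidean space, with $\|F_t\|\le C$. Suppose that, for each $r\ge n$, it is within $C\varrho^r$ of a function of $Z_{t-r},\dots,Z_t$. Then $E\|\mathbb E_TF_t-EF_0\|^2\le C(n+1)/T$.*

*(iii) Let $N_t=U_tU_t^\top-E[U_tU_t^\top\mid Z]$. There is a random variable $\nu$ with $E\nu\le C(1+d^2/\sqrt T)$ such that, simultaneously for all matrices $M$ and all $e_1,\dots,e_T\in[-1,1]$,*

$$\mathbb E_T\langle N_t,M\rangle^2\le\nu\|M\|_F^2,\qquad\|\mathbb E_Te_tN_t\|_F\le\sqrt\nu .$$

Part (ii) applies to the functions of $S_t$ used above, because $S_t$ is within $C\varrho^{2r}$, in spectral norm, of a function of $Z_{t-r},\dots,Z_{t-1}$.

*Proof.* (i) Given $Z$, the process $\{Y_t\}$ is Gaussian and Markov, with marginal covariances between $\mathrm{Id}_d$ and $C\,\mathrm{Id}_d$. For $s<t$, the largest canonical correlation of $U_s$ and $U_t$ equals that of $Y_s$ and $Y_{t-1}$, which is at most $C\varrho^{t-s}$. Apply (G1) to each coordinate of $F_s$ and $F_t$, and sum over coordinates and times.

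(ii) At a lag $l>2n$, approximate the later term using $r=\lfloor l/2\rfloor$. Geometric mixing of the two-state chain bounds the covariance by $Ce^{-cl}$. At smaller lags it is at most $C$. Summation gives the claim.

(iii) Let $\nu$ be the operator norm of $\mathbb E_TN_t\otimes N_t$, acting on matrices by $M\mapsto\mathbb E_T\langle N_t,M\rangle N_t$. The variance formula for Gaussian quadratic forms gives $E[\langle N_t,M\rangle^2\mid Z]\le C\|M\|_F^2$. The conditional mean of this operator therefore has norm at most $C$.

Since $E[\|N_t\|_F^4\mid Z]\le Cd^4$, part (i) bounds the expected Hilbert–Schmidt norm of its deviation from that mean by $Cd^2/\sqrt T$. This proves the bound on $E\nu$ and the first inequality. The second follows by duality and the Cauchy–Schwarz inequality. ∎
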